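\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Convergence of Backtracking New Q-Newton's method]{Backtracking New Q-Newton's method: a short proof of the convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Truong's theorem on convergence and avoidance of saddle points for Backtracking New Q-Newton's method. It uses Taylor's formula, the inverse function theorem and Fubini's theorem, and needs no invariant manifolds, spectral integrals or compactification. The original statement needs two amendments: quadratic convergence requires the full step and a small enough regularisation, and avoidance of saddle points requires excluding countably many initial step sizes when steps are normalised. Counterexamples show that both amendments are necessary.
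\end{abstract}

\maketitle

\section{Introduction}
Let $f:\R^m\to\R$ be of class $C^3$, and write $g=\nabla f$ and $H=\nabla^2f$. Newton's iteration $x\mapsto x-H(x)^{-1}g(x)$ is attracted by every non-degenerate critical point. This includes the {\bf saddle points}, that is, the non-degenerate critical points at which $H$ has a negative eigenvalue. As in \cite{T}, we say that $x_n\to p$ at a {\bf linear} rate if $\|x_{n+1}-p\|=O(\|x_n-p\|)$, and at a {\bf quadratic} rate if $\|x_{n+1}-p\|=O(\|x_n-p\|^2)$. A function with no degenerate critical point is called {\bf Morse}.

New Q-Newton's method \cite{TT} shifts $H$ by $\delta_j\|g\|^\tau Id$, with $\delta_j$ taken from a random list $\delta_0,\dots,\delta_m$, and replaces the eigenvalues by their absolute values. Truong \cite{T21,T} added a normalisation of long steps and Armijo's line search, started at a step size $\gamma_0$. The result is Backtracking New Q-Newton's method, recalled in Section 2. We include a normalisation parameter $\theta\ge0$, as in \cite{FHTW}. In \cite{T} one has $\theta=1$, or $\theta=0$ for functions with compact sublevels.

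The main theorem on this method is \cite[Theorem 1.1]{T}. Its proof obtains convergence by passing to real projective space and appealing to earlier work on cluster sets. For saddle points and rates it refers to \cite{TT,T20}, which use an integral representation of spectral projections and the centre-stable manifold theorem. We know of no essentially different proof. We prove the theorem in the following form.

\begin{theorem}\label{main}
Let $f$ be $C^3$, $\tau>0$, $0<\gamma_0\le1$ and $\theta\ge0$. Let $\{x_n\}$ be generated by Backtracking New Q-Newton's method, and let $\mathcal A$ be the set of $x_0$ for which $\{x_n\}$ converges to a saddle point.

1) The values $f(x_n)$ are non-increasing.

2) Every cluster point of $\{x_n\}$ is critical.

3) If $f$ is Morse, then $\|x_n\|\to\infty$ or $\{x_n\}$ converges to a critical point. For $x_0\notin\mathcal A$, this point is a local minimum.

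4) There is a countable set $\Gamma$, depending only on $f$ and $\tau$, such that if $\theta=0$ or $\gamma_0/\theta\notin\Gamma$, then $\mathcal A$ has Lebesgue measure $0$ for almost every $(\delta_0,\dots,\delta_m)$.

5) Convergence to a non-degenerate critical point $p$ is at least linear. If $p$ is a local minimum, then
\[
x_{n+1}-p=(1-\gamma_0)(x_n-p)+O(\|x_n-p\|^2+|\delta_0|\,\|x_n-p\|^{1+\tau}).
\]
In particular the rate is quadratic provided that
\begin{equation}\label{quad}
\gamma_0=1,\quad\text{and}\quad \delta_0=0\ \text{ or }\ \tau\ge1.
\end{equation}

6) Each non-degenerate local minimum attracts all $x_0$ close to it.
\end{theorem}

The statement in \cite{T}, made for $\tau<1$ and $\gamma_0<1$, contains neither condition \eqref{quad} nor the set $\Gamma$. These are our only additional restrictions, and the statement is false without either of them.

\begin{theorem}\label{sharp}
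1) If \eqref{quad} fails, then for $f(x)=x^2/2$ and small $x_0\ne0$ the convergence is not quadratic.

2) Let $\theta=1$, and fix any $\tau>0$ and $0<\gamma_0\le1$. For some $m$ there are a $C^3$ Morse function on $\R^m$ and a non-empty open set of $(\delta_0,\dots,\delta_m)$ for which $\mathcal A$ has positive measure.
\end{theorem}

The failure in 2) is caused by a single normalised step far from the saddle point. The argument in \cite{T} examines the tail of the sequence and does not discuss such steps.

Our proof of Theorem \ref{main} rests on one expansion of the iteration map at a non-degenerate critical point. It gives 5) and 6) at once, and 3) by trapping the sequence in a ball. At a saddle point it gives a quadratic form that increases along the difference of two orbits, and this replaces the stable manifold theorem.

The ingredients have precedents. Part 2) is the usual Armijo argument, and the trapping of a sequence near an isolated cluster point is classical. That the first trial step is accepted near a non-degenerate critical point is observed in \cite{T}. Monotone quadratic forms are a standard version of the cone method in hyperbolic dynamics, see \cite{L}. The use of random $\delta_j$ to pull back null sets comes from \cite{TT,T20}. Mu\c{s}at and Boumal \cite{MB}, working with gradient descent, treat a line search as countably many smooth maps and make them non-singular by a generic initial step size. We use their idea for the normalised steps.

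{\bf Organisation of the paper:} Section 2 describes the algorithm. Section 3 contains the complete proof of Theorem \ref{main}. Section 4 discusses the parameters. The appendix constructs the counterexample in part 2) of Theorem \ref{sharp}, and is not used elsewhere.

\section{Algorithms}
For an invertible symmetric matrix $A$, put $|A|=(A^2)^{1/2}$. This depends smoothly on $A$, because squaring is a bijection of the positive definite matrices whose derivative $X\mapsto BX+XB$ at each $B$ is invertible. Where they make sense, define
\[
A_\delta=H+\delta\|g\|^\tau Id,\qquad w_\delta=|A_\delta|^{-1}g.
\]
Thus $w_\delta$ is $A_\delta^{-1}g$ with its components along the negative eigenspaces of $A_\delta$ reversed, which is the direction used in \cite{T}.

Fix distinct real numbers $\delta_0,\dots,\delta_m$, and let $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|$. The method is $x_{n+1}=T(x_n)$, where $T$ fixes critical points and is otherwise computed as follows.
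\begin{enumerate}
\item Take the first $j$ for which all eigenvalues of $A=A_{\delta_j}(x)$ have absolute value at least $\kappa\|g(x)\|^\tau$.
\item Put $w=w_{\delta_j}(x)$ and $\widehat w=w/\max\{1,\theta\|w\|\}$.
\item Put $T(x)=x-\gamma\widehat w$, where $\gamma$ is the first of $\gamma_0,\gamma_0/3,\gamma_0/9,\dots$ satisfying Armijo's condition
\[
f(x-\gamma\widehat w)-f(x)\le-\gamma\ip{\widehat w}{g(x)}/3.
\]
\end{enumerate}
The index $j$ exists because each of the $m$ eigenvalues of $H(x)$ rules out at most one of the $m+1$ indices. The number $\gamma$ exists because $\ip{w}{g}=\ip{|A|^{-1}g}{g}>0$.

\section{Theoretical results}
We need three lemmas.

\begin{lemma}\label{local}
Let $p$ be a non-degenerate critical point and $S=|H(p)|^{-1}H(p)$. Then $T$ is $C^1$ near $p$, and
\begin{equation}\label{exp}
T(x)-p=(Id-\gamma_0S)(x-p)+O(\|x-p\|^2+|\delta_0|\,\|x-p\|^{1+\tau}).
\end{equation}
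\end{lemma}
\begin{proof}
Take $p=0$ and let $x\to0$, $x\neq0$. Since $A_{\delta_0}\to H(0)$ and $g\to0$, the algorithm chooses $j=0$ and $\widehat w=w$. The number $q=\ip{w}{g}=\ip{|A|w}{w}$ is comparable to $\|w\|^2$, and $\ip{Aw}{w}\le q$. As $H=A+o(1)$, Taylor's formula gives
\[
f(x-\gamma_0w)-f(x)\le\big(-\gamma_0+\gamma_0^2/2+o(1)\big)q\le-\gamma_0q/3.
\]
Hence $T(x)=x-\gamma_0|A|^{-1}g$. To get \eqref{exp}, substitute
\[
g=H(0)x+O(\|x\|^2),\qquad |A|^{-1}=|H(0)|^{-1}+O(\|x\|+|\delta_0|\,\|x\|^\tau).
\]
Finally, $A$ is $C^1$ away from $0$, with $DA=O(1+\|g\|^{\tau-1})$. So
\[
Dw=|A|^{-1}H+O(\|g\|+\|g\|^\tau)\to S,
\]
and $DT$ is continuous at $0$ as well.
\end{proof}

\begin{lemma}\label{stable}
Each saddle point $p$ is the centre of a ball $B$ such that the set $W_p$ of points whose orbit stays in $B$ and converges to $p$ is null.
\end{lemma}
\begin{proof}
Let $L=DT(p)=Id-\gamma_0S$ and $Q(v)=-\ip{Sv}{v}$. Since $S$ is symmetric and $S^2=Id$,
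\[
Q(Lv)-Q(v)=2\gamma_0\|v\|^2-\gamma_0^2\ip{Sv}{v}\ge\gamma_0\|v\|^2.
\]
By Lemma \ref{local}, $T(x)-T(y)=L(x-y)+o(\|x-y\|)$ as $x,y\to p$. So on a small ball $B$ we have $Q(T(x)-T(y))\ge Q(x-y)$. For $x,y\in W_p$ it follows that
\[
Q(x-y)\le\lim_{n\to\infty}Q(T^n(x)-T^n(y))=0.
\]
Since $p$ is a saddle point, there is $v$ with $Q(v)>0$. Each line parallel to $v$ therefore meets the Borel set $W_p$ at most once, and Fubini's theorem applies.
\end{proof}

\begin{lemma}\label{pull}
There is a countable set $\Gamma=\Gamma(f,\tau)$ such that, if $\theta=0$ or $\gamma_0/\theta\notin\Gamma$, then for almost every $(\delta_0,\dots,\delta_m)$ the preimage under $T$ of every null set is null.
\end{lemma}
\begin{proof}
The fields $w_\delta$ and $u_\delta=w_\delta/\|w_\delta\|$ are $C^1$ on the open set $\Omega$ of pairs $(x,\delta)$ with $g(x)\ne0$ and $\det A_\delta(x)\ne0$. At each point, $T$ agrees with the identity or with one of the countably many maps
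\[
x-3^{-l}\gamma_0\,w_{\delta_j}(x),\qquad x-3^{-l}(\gamma_0/\theta)\,u_{\delta_j}(x),
\]
the second kind being absent if $\theta=0$. By the inverse function theorem, it suffices that their Jacobians in $x$ be non-zero almost everywhere. By Fubini's theorem, we may check this on $\Omega$, with $\delta$ in place of $\delta_j$.

{\it First kind.} Fix $x$, and one of the finitely many open intervals $J$ making up $\{\delta:(x,\delta)\in\Omega\}$. The germ at $x$ of the sign matrix $\Sigma=|A_\delta|^{-1}A_\delta$ is the same for all $\delta\in J$, and $w_\delta=\Sigma A_\delta^{-1}g$. With $\Sigma$ so fixed, $D(\Sigma A_\delta^{-1}g)(x)$ is a rational function of $\delta$. It tends to $0$ as $\delta\to\infty$, since $A_\delta^{-1}=O(1/\delta)$ and $DA_\delta=O(\delta)$. So the Jacobian agrees on $J$ with a rational function tending to $1$, and has finitely many zeros in $J$.

{\it Second kind.} Let $Z_t\subset\Omega$ be the zero set of $\det(Id-tDu_\delta(x))$. A point lies in $Z_t$ for at most $m$ values of $t$, so $\sum_t\operatorname{vol}(Z_t\cap K)\le m\operatorname{vol}(K)$ for every ball $K$. Hence
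\[
\Gamma=\{3^lt:\ l=0,1,2,\dots,\ \operatorname{vol}(Z_t)>0\}
\]
is countable, and it has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1) This follows from Armijo's condition.

2) Suppose $g(p)\ne0$. Near $p$ the eigenvalues of $|A|$ lie between two positive constants, so $\widehat w$ is bounded and $\ip{\widehat w}{g}$ is bounded away from $0$. By continuity of $g$, Armijo's condition holds near $p$ for all $\gamma$ below a fixed positive number. Thus $f(T(x))\le f(x)-\epsilon$ near $p$, for some $\epsilon>0$. If $p$ were a cluster point, $f(x_n)$ would decrease to $f(p)$ while dropping by $\epsilon$ infinitely often, which is absurd.

3) Unless $\|x_n\|\to\infty$, there is a cluster point $p$. It is critical, hence non-degenerate. Take a closed ball $B$ about $p$ with no other critical point. By \eqref{exp}, there is an open ball $B'\subset B$ about $p$ with $T(B')\subset B$. By 2), the compact set $B\setminus B'$ is visited only finitely often. So after a late enough visit to $B'$ the sequence stays in $B'$, and it converges to its only possible cluster point $p$. If $p$ is not a saddle point, then $H(p)$ is positive definite.

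4) Saddle points are isolated, hence countable in number. So $\mathcal A=\bigcup_p\bigcup_nT^{-n}(W_p)$ is null by Lemmas \ref{stable} and \ref{pull}.

5) This is \eqref{exp}, where $S=Id$ at a local minimum.

6) Near such a minimum $p$, \eqref{exp} gives $\|T(x)-p\|\le(1-\gamma_0/2)\|x-p\|$.
\end{proof}

\section{Extensions and Conclusions}
\subsection{A further extension}
The counting argument for the sets $Z_t$ applies to any $C^1$ vector field, in particular to $w_{\delta_j}$ and $u_{\delta_j}$ with $\delta_j$ fixed. Hence for {\bf every} list of distinct $\delta_j$, the set $\mathcal A$ is null for all but countably many $\gamma_0$.

\subsection{Conclusions}
For $f(x)=x^2/2$ and small $x$, the proof of Lemma \ref{local} gives
\[
T(x)=x\,\frac{1-\gamma_0+\delta_0|x|^\tau}{1+\delta_0|x|^\tau}.
\]
If \eqref{quad} fails, then $|T(x)|/x^2\to\infty$ as $x\to0$, which proves part 1) of Theorem \ref{sharp}. To have quadratic convergence together with avoidance of saddle points, one can take $\gamma_0=1$, $\tau\ge1$, random $\delta_j$, and $\theta$ zero or random. The example below is only $C^3$ and has large dimension. We do not know whether $\Gamma$ is needed for analytic $f$.

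\section{Appendix: How a normalised step can lead to a saddle point}
We prove part 2) of Theorem \ref{sharp}. The first step of the algorithm will send a set of positive measure into a hyperplane depending on $\delta_0$. The second will send that hyperplane into the stable set of a saddle point. The first requirement is an overdetermined system of equations for $f$, which we solve on a Cantor set.

\subsection{Solving equations on a Cantor set}
Call quadratic forms $q_1,\dots,q_N$ {\bf free} if a relation $\sum\ell_iq_i=0$ with linear forms $\ell_i$ forces all $\ell_i=0$. This is an open condition, unaffected by complexification or by invertible linear recombination of the $q_i$. Write $Jf(x)=(x,\nabla f(x),\nabla^2f(x))$. The next lemma follows the idea of Alberti's Lusin type theorem \cite{Al}; see also \cite{AMM}.

\begin{lemma}\label{cantor}
Let $\Phi(x,g,H)\in\R^N$ be smooth near $J_0=(0,g_0,H_0)$, with $\Phi(J_0)=0$. Assume that the forms $q_i(\zeta)=\partial_H\Phi_i(J_0)[\zeta\zeta^{\intercal}]$ are free. Then there are a $C^3$ function $f$ and a set $E$ of positive measure on which $\Phi\circ Jf=0$, with $Jf(E)$ in any prescribed neighbourhood of $J_0$.
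\end{lemma}
\begin{proof}
The $q_i$ are independent, so $\partial_H\Phi(J_0)$ is onto. The map sending a symmetric $3$-tensor $\Theta$ to $(\partial_H\Phi(J_0)[\Theta_{l\cdot\cdot}])_{l\le m}\in\R^{Nm}$ is also onto: a functional annihilating its image, tested on $\Theta=\zeta^{\otimes3}$, is a relation $\sum\ell_iq_i=0$.

Call a cubic polynomial $\pi$ exact at $c$ if $\Phi\circ J\pi$ and its derivative vanish at $c$. By the above, some $\pi_0$ with $J\pi_0(0)=J_0$ is exact at $0$. Let $\pi$ be close to $\pi_0$ and exact at the centre of a cube of side $\rho$ near $0$. At any point $c$ of the cube, $\Phi\circ J\pi$ is $O(\rho^2)$ and its derivative is $O(\rho)$. By the implicit function theorem we can make $\pi$ exact at $c$, changing its second derivatives there by $O(\rho^2)$ and then its third derivatives by $O(\rho)$. On the cube, the $l$-th derivatives of the correction are $O(\rho^{4-l})$.

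Start with $\pi_0$ and a cube of small side $\rho_0$ centred at $0$. At stage $n\ge0$, cut each cube, of side $\rho_n\le2^{-n}\rho_0$, into $2^m$ equal cubes, and shrink these about their centres by the factor $1-(n+2)^{-2}$. For each new centre, add to the function the corresponding correction times a cutoff, equal to $1$ near the shrunken cube and supported inside the unshrunken one. The change has $C^3$ norm $O((n+2)^6\rho_n)$. These bounds sum to $O(\rho_0)$. So all the cubics stay close to $\pi_0$, the constants are uniform, and the functions converge in $C^3$. The limit solves the system on the remaining Cantor set, whose measure is $\rho_0^m\prod_n(1-(n+2)^{-2})^m>0$.
\end{proof}

\subsection{The system}
Let $h=50$, $k=2h+1$, and
\[
\Pi(s)=\operatorname{Re}(s+\mathrm i)^k=\prod_{i=1}^k(s+\lambda_i).
\]
The substitution $s=\cot t$ shows that the $\lambda_i$ are real, distinct and symmetric about $0$. It also shows that $\operatorname{Im}(s+\mathrm i)^k/(k\Pi)=\tan(kt)/k$ has $s$-derivative $-(1+s^2)^{2h}/\Pi^2$. Partial fractions then give a unit vector $a\in\R^k$ with positive entries such that
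\begin{equation}\label{square}
\sum_i\frac{a_i^2}{(s+\lambda_i)^2}=\frac{(1+s^2)^{2h}}{\Pi(s)^2}.
\end{equation}
Fix $\delta^*>0$ so small that $0<\Pi(\delta^*)<1$ and exactly $50$ of the signs $\sigma_i$ of $\lambda_i+\delta^*$ are negative. Put
\[
\Lambda=\operatorname{diag}(\lambda_i),\qquad \sigma=\operatorname{diag}(\sigma_i),\qquad P_0(s)=\Pi(s)(\Lambda+s)^{-1}\sigma a.
\]

Fix $\mu''>\mu'>\max\lambda_i$, and then a large integer $d\geq k$. Let $\R^m=\R^k\times\R^{2(d+1)}$, and split the indices $j$ of the second factor into two equal groups. In each group let $\phi_j(s)$ run through $1,s,\dots,s^d$. Choose distinct numbers $\mu_j$, very close to $\mu'$ in the first group and to $\mu''$ in the second. Finally, for small $\epsilon>0$, put
\[
J_0=\big(0,\,(a,0),\,\operatorname{diag}(\lambda_i,\mu_j)\big),\qquad \nu(s)=\big(\epsilon\nu_0(s),(\phi_j(s))_j\big),
\]
where $\nu_0=(P_{0,2},-P_{0,1},0,\dots,0)$. We have $\ip{\nu_0}{P_0}=0$. Also $\ip{\nu_0'}{P_0}\ne0$ at $\delta^*$, because $P_{0,1}/P_{0,2}$ is a non-constant M\"obius function.

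For $(x,g,H)$ near $J_0$, the eigenvalues $\tilde\lambda_i,\tilde\mu_j$ of $H$ and its unit eigenvectors $e_i,e_j'$ vary smoothly. Define
\[
P(s)=\sum_{i=1}^k\sigma_i\ip{g}{e_i}e_i\prod_{l\ne i}(\tilde\lambda_l+s\|g\|^\tau).
\]
Write $\|P\|^2=r^2+r_1$, where the polynomial $r$ has degree $k-1$ and positive leading coefficient, and $\deg r_1<k-1$. This determines $r$ and $r_1$ smoothly. Our system $\Phi=0$, read coefficientwise in $s$, is
\begin{equation}\label{system}
\ip{g}{e_j'}=0\ \text{ for all }j,\qquad r_1=0,\qquad \gamma_0\ip{\nu}{P}=\ip{\nu}{x}\,r.
\end{equation}
It holds at $J_0$, where $P=(P_0,0)$ and $r=(1+s^2)^h$ by \eqref{square}. For a solution near $J_0$ and $\delta$ near $\delta^*$, we have $\|w_\delta\|>1$ and $u_\delta=P(\delta)/r(\delta)$. Therefore
\begin{equation}\label{collapse}
\ip{\nu(\delta)}{x-\gamma_0u_\delta}=0.
\end{equation}

\begin{lemma}\label{free}
The quadratic forms of the system \eqref{system} at $J_0$ are free.
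\end{lemma}
\begin{proof}
By openness we may take $\epsilon=0$. We work over $\mathbb C$, with $\ip{\cdot}{\cdot}$ bilinear. Write $\zeta=(y,z)$, $R_j=(\Lambda-\mu_j)^{-1}$ and $v(s)=\ip{a}{(\Lambda+s)^{-1}y}$. Let $v_b$ and $\bar v_b$ be the $b$-th Taylor coefficients of $v$ at $\mathrm i$ and $-\mathrm i$. They are linear forms in $y$. Since $\Pi v$ is an arbitrary polynomial of degree less than $k$, Hermite interpolation shows that initial Taylor coefficients of $v$ at distinct points off the poles, at most $k$ in all, are independent.

Vary $H$ in the direction $\zeta\zeta^{\intercal}$. By first order perturbation of eigenvectors, the first and third equations of \eqref{system} give, up to constant factors, the forms $z_j\ip{a}{R_jy}$ and the coefficients of $\sum_jz_j\phi_j\ip{P_0}{R_jy}$. The variation of $\|(H+s)^{-1}g\|^2$ is $(v^2)'$. So the variation of $r_1$, a polynomial of degree less than $2h$, has the same first $h$ Taylor coefficients at $\pm\mathrm i$ as $\Pi^2(v^2)'$. After recombination, the second equation thus gives
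\[
c_e=\sum_{b=0}^ev_bv_{e-b},\qquad \bar c_e=\sum_{b=0}^e\bar v_b\bar v_{e-b}\qquad(1\le e\le h).
\]
Let $\mathcal W$ be their span. We use three elementary facts.

(a) A combination of $c_1,\dots,c_e$ that involves $c_e$ has rank $e+1$, since its matrix is anti-triangular.

(b) If $F,G$ are rational functions of degree at most $20$, and $F(\Lambda)a$ and $G(\Lambda)\sigma a$ differ in at most one coordinate, then $F=G=0$. Indeed, $F-G$ and $F+G$ each have at least $49$ zeros. To apply this to $P_0(s)$ when $\Pi(s)=0$, note that $P_0(s)$ then has exactly one non-zero coordinate.

(c) Let $M(s)$ be a polynomial matrix of degree at most $e$, surjective at each $s\in\mathbb C\cup\{\infty\}$, where $M(\infty)$ is the coefficient of $s^e$. For large $d$, every polynomial vector of degree at most $d+e$ equals $MX$ with $\deg X\le d$. Indeed, the homogenised maximal minors have no common zero, so they generate all binary forms of high degree, and Cramer's rule applies.

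A relation among our forms reads
\[
\sum_e(\ell_ec_e+\ell_e'\bar c_e)+\sum_jz_j\Big(\alpha_j\ip{a}{R_jy}+\xi_\zeta\big(\phi_j\ip{P_0}{R_jy}\big)\Big)=0.
\]
Here $\ell_e,\ell'_e,\alpha_j$ are linear forms in $\zeta$, and $\xi_\zeta=\xi_y+\sum z_l\xi_l$ is a functional on polynomials of degree at most $d+k-1$, depending linearly on $\zeta$. We separate the relation by its degree in $z$.

{\bf Degree 0.} Set $z=0$, and use $v_0,\dots,v_h,\bar v_0,\dots,\bar v_{h-1}$ as coordinates. The unbarred part $U$ of $\bar v_h$ involves $v_h$, by Hermite interpolation. Split $\ell_e=\ell_e^0+\ell_e^1$ into unbarred and barred parts. The terms of degree $0$ and $1$ in the barred coordinates give
\[
\sum\ell_e^0c_e=0,\qquad \sum\ell_e^1c_e=\bar v_0UU',
\]
with $U'$ an unbarred linear form. By (a), the only reducible combinations of the $c_e$ are multiples of $c_1=2v_0v_1$, which $U$ does not divide. So $U'=0$ and all $\ell_e^1=0$.

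Fix $N\ge1$. For $0\le b\le N$ let $C(b)$ be the coefficient of $v_b$ in $\ell^0_{N-b}$, or $0$ if there is no such term. In particular $C(N)=0$. The first relation says that $C(b)+C(b')+C(b'')=0$ whenever $b+b'+b''=N$. Hence $C(b+1)+C(0)=C(b)+C(1)$, so $C$ is affine. Also $2C(0)+C(N)=0$, so $C=0$. Thus all $\ell_e$ vanish on $z=0$, and by symmetry so do all $\ell_e'$.

{\bf Degree 1.} For each $j$ we get
\[
Q_j(y)+\alpha_j(y)\ip{a}{R_jy}+\xi_y\big(\phi_j\ip{P_0}{R_jy}\big)=0,
\]
where $Q_j\in\mathcal W$ records the $z_j$-coefficients of the $\ell_e,\ell'_e$. By openness, it suffices to show that this linear system has only the zero solution when each $\mu_j$ equals $\mu'$ or $\mu''$. Consider one group, with common value $\mu$. Put $R=(\Lambda-\mu)^{-1}$ and $Y=\{y:\ip{a}{Ry}=0\}=\{v(-\mu)=0\}$.

Suppose $Q\in\mathcal W$ and $Q|_Y$ has rank at most $2$. The forms $v_0,\dots,v_h,\bar v_0,\dots,\bar v_h$ embed $Y$ in $\mathbb C^{k+1}$ with codimension $2$, so $Q$ has rank at most $6$ on $\mathbb C^{k+1}$. By (a), $Q$ involves only the twelve forms $v_b,\bar v_b$ with $b\le5$, which are independent on $Y$. So $Q|_Y=0$ implies $Q=0$, and otherwise the linear factors of $Q|_Y$ are combinations of these twelve.

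Let $\beta(s)=\ip{P_0(s)}{R\,\cdot}\in Y^*$, and let $\mathcal T\subset\operatorname{Sym}^2Y$ be the annihilator of $\mathcal W|_Y$. Let $M(s):\mathcal T\to Y$ be contraction with $\beta(s)$. If $M(s)$ is not onto, for some $s\in\mathbb C\cup\{\infty\}$, then $\omega\beta(s)\in\mathcal W|_Y$ for a non-zero $\omega\in Y^*$. So $\beta(s)$ is a combination of the twelve forms. This gives $P_0(s)=F(\Lambda)a$ with $\deg F\le12$, where $P_0(\infty)=\sigma a$, contrary to (b).

Our equations imply that the functional $q\otimes y\mapsto\xi_y(q)$ kills $s^jM(s)\mathcal T$ for $0\le j\le d$. By (c), $\xi_y=0$ for $y\in Y$. The two groups give different hyperplanes $Y$, so $\xi_y=0$ for all $y$. Then $Q_j|_Y=0$, whence $Q_j=0$ and $\alpha_j(y)=0$.

{\bf Degree 2.} Evaluate the coefficient of $z_jz_l$ at $y=(\Lambda-\mu_j)(\Lambda-\mu_l)t$, where $t\perp a,\Lambda a$. The terms with $\alpha$ disappear, leaving
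\[
\xi_l\big(\phi_j\ip{P_0}{(\Lambda-\mu_l)t}\big)+\xi_j\big(\phi_l\ip{P_0}{(\Lambda-\mu_j)t}\big)=0.
\]
We claim that these equations force all $\xi_l=0$. Again we may take one group, numbered $0,\dots,d$, with all $\mu_j=\mu$. Then $\xi_l(s^j\eta)=-\xi_j(s^l\eta)$ for each $\eta=\ip{P_0}{b}$ with $b\perp a,Ra$.

Restrict to vectors $b$ that are also orthogonal to $\Lambda a$ and $\sigma a$. Then $s\eta=-\ip{P_0}{\Lambda b}$, and $\Lambda b\perp a,Ra$. So $X_{l,j}=\xi_l(s^j\eta)$ satisfies
\[
X_{l,j}=-X_{j,l},\qquad X_{l,j+1}=-X_{j,l+1}\qquad(0\le j,l\le d).
\]
Thus $X$ is constant along antidiagonals and $X_{l,l}=X_{l,l+1}=0$. Hence $X_{l,j}=0$ for $l\le d$ and $j\le d+1$.

These polynomials $\eta$ have degree at most $k-2$. They have no common zero, finite or infinite, because by (b) neither $P_0(s)$, $s\in\mathbb C$, nor $\Lambda\sigma a$ lies in the span of $a,Ra,\Lambda a,\sigma a$. Now (c) proves the claim.

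Finally, for distinct $\mu_j$ the vectors $R_ja$ are pairwise independent. So the coefficients of $z_jz_l$ show that the $z$-parts of the $\alpha_j$ vanish too.
\end{proof}

\subsection{The example}
\begin{proof}[Proof of part 2) of Theorem \ref{sharp}]
Let $\mathbf e$ be the first coordinate vector. We define $f$ near the three distinct points
\[
0,\qquad p_1=-\gamma_0\frac{(P_0(\delta^*),0)}{\|P_0(\delta^*)\|},\qquad p_2=p_1-\frac{\gamma_0\mathbf e}{1+\delta^*}.
\]

Near $p_2$ take $f=\frac12\|x-p_2\|^2-\ip{\mathbf e}{x-p_2}^2$, so that $p_2$ is a saddle point. On the hyperplane $V=p_2+\mathbf e^\perp$ we have $w_\delta=(x-p_2)/(1+\delta\|x-p_2\|^\tau)$.

Since $\ip{\nu(\delta^*)}{p_1}=0\ne\ip{\nu'(\delta^*)}{p_1}$, the equation $\ip{\nu(\delta)}{x}=0$ defines an analytic function $\delta=\psi(x)$ near $p_1$. The analytic equation
\[
\big\langle\mathbf e,\ x-\gamma_0(H+\psi(x)\|g\|^\tau Id)^{-1}g-p_2\big\rangle=0
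\]
holds at $(x,g,H)=(p_1,\mathbf e,Id)$, and its derivative in $H_{11}$ is non-zero there. By the Cauchy--Kovalevskaya theorem it has an analytic solution $f$ near $p_1$ with $Jf(p_1)=(p_1,\mathbf e,Id)$. Here $\|w_\delta\|<1$ for $(x,\delta)$ near $(p_1,\delta^*)$.

Near $0$ take $f$ and $E$ from Lemmas \ref{cantor} and \ref{free}, with $Jf(E)$ very close to $J_0$. Add constants to the three pieces so that $f(0)\gg f(p_1)\gg f(p_2)$, and join them by cutoffs. The pieces have no degenerate critical point, so a generic perturbation away from the three neighbourhoods makes $f$ Morse.

Let $\delta_0,\dots,\delta_m$ be distinct and close to $\delta^*$, and let $x_0\in E$. As $\kappa$ is small, the algorithm chooses $j=0$ near all three points. The large drops in $f$ make it accept $\gamma_0$ in the first two steps. The first step is normalised, so $x_1$ is close to $p_1$, and $\psi(x_1)=\delta_0$ by \eqref{collapse}. Hence $x_2$ lies in $V$, close to $p_2$. From then on
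\[
x_{n+1}-p_2=\Big(1-\frac{\gamma_0}{1+\delta_0\|x_n-p_2\|^\tau}\Big)(x_n-p_2),
\]
so $x_n\to p_2$. Thus $E\subset\mathcal A$.
\end{proof}

\end{document}
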